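# Threshold solutions and size classes in functional portfolio optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campbell and Wong optimize rank-based portfolios over an exponentially concave function of one variable, and the weights they compute have jumps. In this paper we ask how many jumps an optimal portfolio has. We treat the unregularized problem with the smoothness bound removed. We first maximize linear functionals of the generating function in closed form, and reduce the portfolio problem to this formula and one multiplier per period. The solution sorts the stocks into size classes. With $n$ stocks there can be $(n+1)/2$ classes, but noise makes the number much smaller. For one period, suppose the changes of the market weights in a given range are independent and log-concave, with means that revert to at most $K$ levels. Then the expected number of classes in the range is at most $2K+2\Lambda$, where $\Lambda$ is its length in log-odds. Next, fix the number of periods and take $n\to\infty$ i.i.d. stocks with bounded sizes, regular densities and strict mean reversion to $K$ levels. With probability tending to one, the portfolio that maximizes in-sample growth has at most $K$ jumps in the last training period. For $K=1$ it is exactly a rule with a single cutoff.

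*Keywords:* stochastic portfolio theory, functionally generated portfolio, exponentially concave function, shape-constrained optimization, total positivity.

## 1. Introduction

In stochastic portfolio theory (SPT) [4], a concave function of the market weights generates a portfolio that profits from volatility as long as the capital distribution is stable [13]. Choosing this function is an infinite dimensional problem. Wong [20] treated it as shape-constrained estimation, and Itkin and Larsson [9] as robust growth optimization. More recent work trains a neural network [12] or controls the exposure to a fixed generating function [2].

Campbell and Wong [1] made the problem practical by restricting to generating functions $\frac1n\sum_i\ell(p_i)$, where $e^\ell$ is concave on the unit interval and $\ell'$ is $\beta$-Lipschitz. They discretize $\ell$ on a grid and call a conic solver, with $\beta$ of the order of $10^8$ in most examples. In [1, Section 5.3] they observe that the computed weights jump at some rank unless monotonicity is imposed. This suggests a question that, to our knowledge, has not been studied: *how many jumps does an optimal portfolio have?* One might expect the number to grow with the data, as isotonic regression on $m$ points typically has of the order of $m^{1/3}$ steps. An extreme point argument does not rule this out, since a single period of data can force $(n-1)/2$ jumps (Example 3.5).

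In this paper we answer the question for the unregularized problem in the limit $\beta\to\infty$. The first step is to solve that problem. Put $A_\theta(x)=(1-\theta)x+\theta(1-x)$. For every finite signed measure $\nu$ with compact support in $(0,1)$ we show that

$$
\max_{\ell}\int\ell'\,d\nu=-\int\frac{d\nu(x)}{1-x}+\int_0^1\max_I\int_I\frac{d\nu(x)}{A_\theta(x)^2}\,d\theta. \tag{1.1}
$$

Here $\ell$ ranges over exponentially concave functions and $I$ over the initial intervals of $(0,1)$. Thus the nonlinear shape constraint splits into unconstrained searches for a cutoff, one for each $\theta$. The optimal cutoffs divide the stocks into *size classes*, and the portfolio jumps between classes. We then count the classes in two settings.

- For one period with independent log-concave noise in a range of market weights, the expected number of classes in that range has a bound that does not involve the number of stocks or the size of the noise.
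- For a fixed number of periods in a large market of i.i.d. stocks (Assumption 5.1), with strict mean reversion to $K$ levels, there are at most $K+1$ classes in the last period with probability tending to one.

Several ideas are borrowed. Optimizing over level sets is the demand profile method of nonlinear pricing [19], and is also used in combinatorial optimization [7]. In general the level sets must be ironed to make them nested [17]. Here this is never necessary, by an argument of interval dominance type [15]. The sign condition that we use is the one-dimensional cross-curvature condition of Figalli, Kim and McCann [5]; see also [8]. It arises from the logarithmic transport cost of Pal and Wong [14]. Our first count is a Kac–Rice argument in the spirit of [3]. The second adapts the use of Stein's identity by Meyer and Woodroofe [11] to count the steps of a shape-restricted fit.

The paper is organized as follows. Section 2 sets up the problem and Section 3 solves it. Sections 4 and 5 contain the two counts. The main results are Theorems 3.1, 3.3, 4.1 and 5.2. Section 6 lists what remains open, and three lemmas are proved in the Appendix.

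## 2. Rank-based portfolios and their schedules

### 2.1. The optimization problem

Let $\Delta_n$ be the open unit simplex. As in [1], $\mathcal E_\beta$ is the set of $C^1$ functions $\ell$ on $[0,1]$ such that $e^\ell$ is concave, $\ell(\frac12)=0$ and $\ell'$ is $\beta$-Lipschitz. To allow kinks, let $\overline{\mathcal E}$ consist of functions $\ell$ on $(0,1)$ with $\ell(\frac12)=0$, each equipped with a function $\ell'$ such that

$$
e^{\ell(y)-\ell(x)}\le 1+\ell'(x)(y-x),\qquad x,y\in(0,1). \tag{2.1}
$$

So $e^\ell$ is concave and $\ell'$ is a choice of supergradients of $\ell$. The set $\overline{\mathcal E}$ is convex by the inequality of arithmetic and geometric means.

The portfolio generated by $\ell$ is

$$
\boldsymbol\pi_i(\mathbf p)=p_i\Big(1+\frac1n\ell'(p_i)-\frac1n\sum_jp_j\ell'(p_j)\Big). \tag{2.2}
$$

When the market weights move from $\mathbf u$ to $\mathbf v$, its value relative to the market is multiplied by $\sum_i\boldsymbol\pi_i(\mathbf u)v_i/u_i=1+R_\ell$, and diversity changes by $\mathbf D_\ell$, where

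$$
R_\ell=\frac1n\sum_i\ell'(u_i)(v_i-u_i),\qquad \mathbf D_\ell=\frac1n\sum_i\big(\ell(v_i)-\ell(u_i)\big).
$$

**Problem 2.1.** *Given $\eta\in\mathbb R$ and a compactly supported probability measure $\gamma$ on $\Delta_n\times\Delta_n$, maximize*

$$
J(\ell)=\int\big\{\log(1+R_\ell)+\eta\,\mathbf D_\ell\big\}\,d\gamma(\mathbf u,\mathbf v)
$$

*over $\ell\in\overline{\mathcal E}$.*

With $\mathcal E_\beta$ in place of $\overline{\mathcal E}$, this is the problem of [1, Section 3] without regularizer or extra constraints. The integrand is invariant under relabeling, so stocks may be listed by name or by rank. For a data set of $T$ periods, $\gamma$ is the empirical measure of the pairs $(\mathbf u(s),\mathbf v(s))$. We call the numbers $u_i(s)$ the *data points*.

### 2.2. Schedules and size classes

For $\theta\in[0,1]$ and $x\in(0,1)$ define

$$
g_\theta(x)=\partial_x\log A_\theta(x)=\frac{1-2\theta}{A_\theta(x)},\qquad w_\theta(x)=\frac1{A_\theta(x)^2}.
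$$

Direct computation gives

$$
\partial_\theta g_\theta=-w_\theta,\qquad \partial_x\partial_\theta\log w_\theta=2w_\theta>0,\qquad \frac{w_1(x)}{w_0(x)}=\Big(\frac x{1-x}\Big)^2. \tag{2.3}
$$

**Lemma 2.2.** *The relation $\ell'(x)=g_{\vartheta(x)}(x)$ is a bijection between $\overline{\mathcal E}$ and the nondecreasing functions $\vartheta:(0,1)\to[0,1]$. Every such $\ell'$ is a pointwise limit of derivatives of functions in $\bigcup_\beta\mathcal E_\beta$.*

*Proof.* See the Appendix. ∎

We call $\vartheta$ the *schedule* of $\ell$. It has a simple meaning. Split the wealth into $n$ equal accounts. With $\theta=\vartheta(p_i)$, account $i$ puts the fraction $(1-\theta)p_i/A_\theta(p_i)$ in stock $i$ and the remainder in the capitalization-weighted index of the other stocks. Together the accounts hold the portfolio (2.2). In particular $\boldsymbol\pi$ is long-only.

**Definition 2.3 (Size classes).** *The size classes of a finite set of market weights are its nonempty intersections with the level sets of $\vartheta$.*

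On the convex hull of a class, $e^\ell$ is affine and the weights (2.2) follow a single smooth formula. We count one *jump* between each pair of consecutive classes.

## 3. Solving the optimization problem

### 3.1. Linear objectives

A *cut* is a set of the form $(0,a)$ or $(0,a]$ contained in $(0,1)$, possibly empty. Let $\nu$ be a finite signed measure with compact support in $(0,1)$, and put $S_\theta(I)=\int_Iw_\theta\,d\nu$. A cut is *$\theta$-optimal* if it maximizes $S_\theta$. Such cuts exist because $a\mapsto S_\theta((0,a])$ is right-continuous with left limits $S_\theta((0,a))$. Write $h(\nu)$ for the right side of (1.1).

**Theorem 3.1 (Threshold formula).** *The maximum of $\int\ell'\,d\nu$ over $\overline{\mathcal E}$ is $h(\nu)$. If $I_\theta$ is any $\theta$-optimal cut for each $\theta\in[0,1]$, the maximum is attained by the schedule*

$$
\vartheta^*(x)=\inf\{\theta:x\in I_\theta\},\qquad\inf\emptyset=1. \tag{3.1}
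$$

*A schedule $\vartheta$ is maximizing if and only if $\{\vartheta<\theta\}$ is $\theta$-optimal for almost every $\theta$. In that case $\vartheta=\vartheta^*$ holds $|\nu|$-almost everywhere.*

*Proof.* By (2.3) and Fubini's theorem,

$$
\int\ell'\,d\nu=\int g_1\,d\nu+\int_0^1S_\theta(\{\vartheta<\theta\})\,d\theta\le h(\nu),
$$

with equality exactly when $\{\vartheta<\theta\}$ is $\theta$-optimal for almost every $\theta$.

The main point is that optimal cuts are nested. Let $\theta<\theta'$, let $I$ be $\theta$-optimal and let $I'$ be $\theta'$-optimal. We claim that

$$
|\nu|(I\setminus I')=0. \tag{3.2}
$$

We may assume $I'\subset I$. Let $\sigma$ be the restriction of $w_\theta\nu$ to $I\setminus I'$. Optimality of $I$ gives $\sigma((y,1))\ge0$ for all $y$. The ratio $r=w_{\theta'}/w_\theta$ has $r'>0$ by (2.3). For $x_0>0$ to the left of the support of $\nu$,

$$
0\ge S_{\theta'}(I)-S_{\theta'}(I')=\int r\,d\sigma=r(x_0)\,\sigma((x_0,1))+\int_{x_0}^1r'(y)\,\sigma((y,1))\,dy\ge0.
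$$

Hence all the tails of $\sigma$ vanish. So $\sigma=0$, which proves (3.2).

It follows that $m(\theta)=|\nu|(I_\theta)$ is nondecreasing, and that every $\theta$-optimal cut has $|\nu|$-mass between $m(\theta-)$ and $m(\theta+)$. The cut $\{\vartheta^*<\theta\}=\bigcup_{\theta'<\theta}I_{\theta'}$ has mass $m(\theta-)$. Two cuts of the same mass differ by a $|\nu|$-null set. So at each continuity point of $m$, the cut $\{\vartheta^*<\theta\}$ is $\theta$-optimal, and it is the only such cut up to null sets. This shows that $\vartheta^*$ attains $h(\nu)$. Uniqueness follows by integrating over $\theta$. ∎

If $\nu$ has $m$ atoms and no other mass, (3.2) gives a fast algorithm. Find an optimal cut at $\theta=\frac12$, and repeat on its two sides with $\theta=\frac14$ and $\theta=\frac34$, and so on. After sorting, this gives $b$ binary digits of the schedule at every atom in $O(mb)$ arithmetic operations.

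The theorem also describes exponential concavity by linear constraints.

**Corollary 3.2.** *A function $G$ on $(0,1)$ equals $\ell'$ for some $\ell\in\overline{\mathcal E}$ if and only if*

$$
G(x)=-\frac1{1-x}+\int_0^1\frac{\phi(x,\theta)}{A_\theta(x)^2}\,d\theta
$$

*for some $[0,1]$-valued function $\phi$ that is measurable in $\theta$ and nonincreasing in $x$.*

*Proof.* For necessity take $\phi=1\{\vartheta(x)<\theta\}$. Conversely, fix $x<y$. The set of pairs $(\ell'(x),\ell'(y))$ is compact and convex, with support function $h(c\delta_x+c'\delta_y)$. The pair $(\phi(x,\theta),\phi(y,\theta))$ is a convex combination of $(0,0)$, $(1,0)$ and $(1,1)$. Hence $cG(x)+c'G(y)\le h(c\delta_x+c'\delta_y)$, and $(G(x),G(y))$ belongs to the set. So the function $\vartheta$ defined by $G(x)=g_{\vartheta(x)}(x)$ is a schedule. ∎

### 3.2. Logarithmic growth

A *multiplier* is a positive Borel function $\lambda(\mathbf u,\mathbf v)$ that is bounded away from $0$ and $\infty$ on the support of $\gamma$. Its *flow* is the signed measure

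$$
\nu_\lambda=\frac1n\sum_i\int\Big\{\lambda\,(v_i-u_i)\,\delta_{u_i}+\eta\,\big(1_{(0,v_i)}-1_{(0,u_i)}\big)\,dx\Big\}\,d\gamma,
$$

so that $\int\ell'\,d\nu_\lambda=\int(\lambda R_\ell+\eta\mathbf D_\ell)\,d\gamma$.

**Theorem 3.3.**

(i) *Problem 2.1 has a solution, and its value is $J^*=\lim_{\beta\to\infty}\sup_{\mathcal E_\beta}J$. If $\ell_\beta$ is optimal in $\mathcal E_\beta$, every sequence $\beta\to\infty$ has a subsequence along which $\ell_\beta'$ converges pointwise to $\ell'$ for some solution $\ell$.*

(ii) *We have*

$$
J^*=\min_\lambda\Big\{h(\nu_\lambda)+\int(\lambda-1-\log\lambda)\,d\gamma\Big\},
$$

*and the minimizer $\lambda^*$ is unique $\gamma$-almost everywhere. Every solution $\ell$ satisfies $\lambda^*=1/(1+R_\ell)$ and maximizes $\int\ell'\,d\nu_{\lambda^*}$. Its schedule is therefore given $|\nu_{\lambda^*}|$-almost everywhere by (3.1) applied to $\nu_{\lambda^*}$.*

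*Proof.* (i) The factor $1+R_\ell$ is an average of the ratios $v_i/u_i$, and $|\ell'(x)|\le1/\min(x,1-x)$. By dominated convergence, $J$ is continuous under pointwise convergence of schedules. Now apply Helly's selection theorem and Lemma 2.2.

(ii) We have $\log(1+R)\le\lambda R+\lambda-1-\log\lambda$, with equality only for $\lambda=1/(1+R)$. Hence $J^*$ is at most the expression in braces. Let $\ell$ be a solution and put $\lambda=1/(1+R_\ell)$. Differentiating $J$ along the segment from $\ell$ to any $\tilde\ell\in\overline{\mathcal E}$ gives $\int(\tilde\ell'-\ell')\,d\nu_\lambda\le0$. Thus $\int\ell'\,d\nu_\lambda=h(\nu_\lambda)$, and $\lambda$ attains the value $J^*$. The equality case gives uniqueness. ∎

For a data set of $T$ periods, the dual is a convex problem in $T$ variables, whatever the number of stocks, and it involves no grid. If $T=1$ and $\eta=0$, the multiplier is irrelevant and (3.1) applies directly to $\sum_i(v_i-u_i)\delta_{u_i}$.

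**Example 3.4 (One cutoff).** Suppose $\nu$ is nonnegative on $(0,a]$ and nonpositive on $(a,1)$. Then $(0,a]$ is optimal for every $\theta$, so a maximizer is the *tent function*

$$
e^{\ell(x)}\propto\min\Big\{\frac xa,\ \frac{1-x}{1-a}\Big\}. \tag{3.3}
$$

Each stock with weight at most $a$ keeps its whole account. The account of each larger stock goes to the index of the other stocks.

**Example 3.5 (Many classes).** Let $n=2m+1$, and let $x_1<\dots<x_n$ be the initial market weights. Choose $0<\theta_1<\dots<\theta_m<\frac12$ and a small $\varepsilon>0$. In one period let the weights change by

$$
c_{2j-1}=-\frac{\varepsilon}{w_{\theta_j}(x_{2j-1})},\qquad c_{2j}=\frac{\varepsilon}{w_{\theta_j}(x_{2j})},\qquad c_n=-\sum_{i<n}c_i<0.
$$

An optimal cut consists of whole pairs. By (2.3), the contribution of pair $j$ to $S_\theta$ has the sign of $\theta-\theta_j$. So for $\eta=0$ the optimal schedule equals $\theta_j$ on pair $j$ and $1$ at $x_n$. There are $(n+1)/2$ classes.

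## 4. A finite sample bound

Example 3.5 needs finely tuned returns. We now show that independent noise destroys this behavior. Say that a finite sequence has *at most $K$ peaks* if it splits into $K$ consecutive runs, in each of which the terms are first nonnegative and then nonpositive. The zero sequence has at most one peak. For expected changes of market weights, a peak is a level towards which stocks revert.

**Theorem 4.1.** *Fix $0<x_1<\dots<x_m<1$. Let $c_1,\dots,c_m$ be independent with log-concave densities, and suppose that $(\mathbb Ec_j)_j$ has at most $K$ peaks. Let $\nu$ be a random finite signed measure, with compact support in $(0,1)$, whose restriction to $[x_1,x_m]$ is $\sum_jc_j\delta_{x_j}$. For a maximizer of $\int\ell'\,d\nu$, the number $N$ of size classes of $\{x_1,\dots,x_m\}$ satisfies*

$$
\mathbb EN\le2K+2\Lambda,\qquad\Lambda=\log\frac{x_m(1-x_1)}{x_1(1-x_m)}.
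$$

The theorem applies to Problem 2.1 with $T=1$ and $\eta=0$. Outside $[x_1,x_m]$ the measure may depend arbitrarily on the $c_j$, which leaves room for the constraint that market weights sum to one. When the weights follow Zipf's law, $\Lambda=O(\log n)$.

**Lemma 4.2.** *Let $M=\max_{0\le k\le m}(\xi_1+\dots+\xi_k)$, where the $\xi_j$ are independent with log-concave densities and nonpositive means. Then $\mathbb P(ze^{-\varepsilon}<M\le ze^{\varepsilon})\le2\varepsilon$ for all $z,\varepsilon>0$.*

*Proof.* See the Appendix. ∎

*Proof of Theorem 4.1.* At most $2K$ classes contain an endpoint of a run, and the log-odds lengths of the runs add up to at most $\Lambda$. So we may assume that there is one run. We show that the number $N_0$ of classes containing neither $x_1$ nor $x_m$ has mean at most $2\Lambda$. Almost surely all $c_j$ are nonzero.

Put $s_k(\theta)=\sum_{j\le k}c_jw_\theta(x_j)$ and $q_j(\theta)=\partial_\theta\log w_\theta(x_j)$. For $1\le k<m$ define

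$$
L_k=\max_{0\le l\le k}s_l-s_k,\qquad U_k=\max_{k\le l\le m}s_l-s_k,\qquad \chi_k=q_{k+1}-q_k.
$$

By (2.3), $\chi_k>0$ and $\sum_k\int_0^1\chi_k\,d\theta=2\Lambda$. Let $E_k^\varepsilon(\theta)$ be the event that $L_k,U_k>0$ and $|\log(U_k/L_k)|<\varepsilon$.

The variables $L_k$ and $U_k$ are independent. Each is the maximum of a random walk, with steps $-c_jw_\theta(x_j)$ for $j\le k$ and $c_jw_\theta(x_j)$ for $j>k$ respectively. Since there is only one peak, at least one of the two walks has steps with nonpositive means. Conditioning on the other and applying Lemma 4.2 gives

$$
\mathbb P\big(E_k^\varepsilon(\theta)\big)\le2\varepsilon. \tag{4.1}
$$

Now consider a class counted by $N_0$, with schedule value $\theta_0\in(0,1)$. By Theorem 3.1 and continuity in $\theta$, the cuts just before and just after the class are both $\theta_0$-optimal. So $k\mapsto s_k(\theta_0)$ has at least two maximizers. Let $l<r$ be the smallest and the largest, and put

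$$
e_k=\max_js_j(\theta_0)-s_k(\theta_0),\qquad \mathcal A=\sum_{l<k<r}\chi_k(\theta_0)\,e_k.
$$

Since $c_{l+1}\neq0$, we have $e_{l+1}>0$ and $\mathcal A>0$. For any two maximizers $l'<r'$, summation by parts gives

$$
\partial_\theta(s_{r'}-s_{l'})(\theta_0)=\sum_{l'<j\le r'}q_j\,(e_{j-1}-e_j)=\sum_{l'<j<r'}\chi_j\,e_j\in[0,\mathcal A].
$$

Let $l<k<r$ with $e_k>0$. At $\theta_0$ we have $L_k=U_k=e_k$. For nearby $\theta$, the difference $U_k-L_k$ equals one of the differences $s_{r'}-s_{l'}$ above. Therefore

$$
|\log(U_k/L_k)|\le\big(\mathcal A/e_k+o(1)\big)\,|\theta-\theta_0|.
$$

For every neighborhood $O$ of $\theta_0$ it follows that

$$
\liminf_{\varepsilon\downarrow0}\frac1{2\varepsilon}\sum_k\int_O\chi_k\,1_{E_k^\varepsilon}\,d\theta\ \ge\ \sum_{l<k<r}\frac{\chi_k(\theta_0)\,e_k}{\mathcal A}=1.
$$

Different classes have different values $\theta_0$. So the same lower limit, with $O$ replaced by $[0,1]$, is at least $N_0$. Fatou's lemma and (4.1) give $\mathbb EN_0\le2\Lambda$. ∎

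**Remark 4.3.** The order $\Lambda$ cannot be improved. Take $x_j=100^{\,j-m-1}$, $c_j=x_j\xi_j$ with $\xi_j$ i.i.d. uniform on $[-1,1]$, and $\nu=\sum_jc_j\delta_{x_j}$. Choose $\theta$ so that $A_\theta(x)\propto x+10x_j$. Up to a common factor, the coefficients of $\xi_j$ and $\xi_{j+1}$ in $S_\theta$ equal $10/121$, and the other coefficients sum to less than $0.003$. So there is a jump after $x_j$ whenever $\xi_j\ge\frac12$ and $\xi_{j+1}\le-\frac12$. Hence $\mathbb EN\ge(m-1)/16$, while $\Lambda\le m\log100$.

## 5. Large markets

Along a market path the data points depend on earlier returns, and the multiplier $\lambda^*$ depends on all of the data. We handle both effects by a different argument.

### 5.1. The model and the main result

Fix $T$. Up to factors common to all stocks, let $Y_i(s)$ and $Z_i(s)$ be the capitalizations of stock $i$ at the start and the end of period $s$. Thus

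$$
u_i(s)=\frac{Y_i(s)}{\sum_{j\le n}Y_j(s)},\qquad v_i(s)=\frac{Z_i(s)}{\sum_{j\le n}Z_j(s)}.
$$

A market path is the case $Z_i(s)=Y_i(s+1)$.

**Assumption 5.1.** *The vectors $(Y_i(s),Z_i(s))_{s\le T}$ are i.i.d. copies of a vector $(Y(s),Z(s))_{s\le T}$ whose entries have mean one and lie in $[\kappa^{-1},\kappa]$ for some $\kappa>1$. Moreover:*

(a) *Each $Y(s)$ has a bounded density $f_s$, and $b_s(y)=f_s(y)\,\mathbb E[Z(s)-Y(s)\mid Y(s)=y]$ is continuous on $\mathbb R$.*

(b) *There are points $z_0<a_1<z_1<\dots<a_K<z_K$ such that, for all $s$ and $j$, we have $Y(s)\in[z_0,z_K]$, $b_s\ge0$ on $[z_{j-1},a_j]$, and $b_s\le0$ on $[a_j,z_j]$.*

(c) *The density $f_T$ is bounded away from zero on compact subsets of $(z_0,z_K)$. Given the other entries, $Z(T)$ has an absolutely continuous density $\psi$ on $\mathbb R$, and the score $\zeta=-(\psi'/\psi)(Z(T))$ satisfies $\mathbb E\zeta^2<\infty$.*

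Condition (b) allows martingales, for which $b_s=0$. An example with $K=1$ and $a_1=1$ is the stationary autoregression $Y(s+1)-1=\alpha(Y(s)-1)+\varepsilon_s$ with $0<\alpha<1$. Here the innovations should be centered, with a continuous density of finite Fisher information that is positive exactly on $(-\delta,\delta)$, where $\delta<1-\alpha$.

**Theorem 5.2.** *Under Assumption 5.1, let $\ell_n$ be a measurable choice of solution of Problem 2.1 for the $T$ periods of data, with $\eta=0$.*

(i) *For every compact interval $W\subset(z_0,z_K)$, the number of size classes of the set $\{u_i(T):nu_i(T)\in W\}$ is bounded in probability as $n\to\infty$.*

(ii) *Suppose also that $b_T$ has no zeros in $(z_0,z_K)$ other than the points $a_j$ and $z_j$. Then, with probability tending to one, the weights $u_1(T),\dots,u_n(T)$ form at most $K+1$ size classes. If $K=1$, then with probability tending to one $\boldsymbol\pi(\mathbf u(T))$ is exactly the portfolio of a tent function (3.3), with a cutoff $\hat a_n$ such that $n\hat a_n\to a_1$ in probability.*

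The idea is that the objective is almost flat in the parameter of an unnecessary class. Such a class makes the optimal value very convex as a function of the returns. Integration by parts shows that there is little convexity on average.

### 5.2. Rescaling

Below, $n$ is large, and $c,C>0$ are constants that do not depend on $n$. We measure size by $y=nx$, so all data points lie in $[\kappa^{-2},\kappa^2]$. We replace $\theta$ by $\tau=g_\theta(1/n)/n$, which decreases from $1$ to $-1/(n-1)$. Then

$$
\frac1ng_\theta\Big(\frac yn\Big)=\frac{\tau}{1+\tau(y-1)}=:\tilde g(y,\tau),\qquad \omega(y,\tau):=\partial_\tau\tilde g=\frac1{(1+\tau(y-1))^2}.
$$

The function $\omega(\cdot,\tau)$ is a constant multiple of $w_\theta(\cdot/n)$. On the relevant range it is bounded above and below, with bounded derivatives of every fixed order.

A schedule is now a nonincreasing function $\tau(y)$. The relative return in period $s$ is

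$$
R_s=\int\tilde g(y,\tau(y))\,d\nu_s(y),\qquad\nu_s=\sum_i\big(v_i(s)-u_i(s)\big)\,\delta_{nu_i(s)}.
$$

At the optimum put $\lambda_s=1/(1+R_s)\in[\kappa^{-4},\kappa^4]$ and $\nu=\sum_s\lambda_s\nu_s$. With $I$ ranging over intervals, define the sampling error

$$
e_n(\delta)=\max_s\sup_{|I|\le\delta}\Big|\nu_s(I)-\int_Ib_s\Big|.
$$

**Lemma 5.3.** *The sequence $\sqrt n\,e_n(\infty)$ is bounded in probability, and $\sqrt n\,e_n(\delta_n)\to0$ in probability whenever $\delta_n\to0$. Moreover, on an event $\Omega_n$ whose probability tends to one, every interval $I$ contains at most $C(n|I|+\log n)$ data points, and every interval $I\subset W$ contains at least $cn|I|-C\log n$ data points of period $T$.*

*Proof.* See the Appendix. ∎

### 5.3. Spurious classes

Consider the size classes of the whole data set. For a class $B$, let $\bar B$ be its convex hull and let $N_B$ be its number of points from period $T$. Call $B$ *spurious* if:

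- it is neither the first nor the last class;
- $\bar B$ lies in $W$ and contains none of the points $z_j$;
- $1\le N_B\le\varepsilon_0n$, where $\varepsilon_0$ is a small constant fixed in the proof of Lemma 5.5.

The common value $\tau$ on such a class can be moved slightly in either direction, keeping the values at all other data points. Let $H_B$ be minus the second derivative of $\sum_s\log(1+R_s)$ under this move.

**Lemma 5.4.** *On $\Omega_n$, every spurious class satisfies*

$$
H_B\le\bar H_B:=\frac{CN_B}{n^2}\big(n\,e_n(|\bar B|)+\log^2n\big).
$$

*Proof.* Write $e=e_n(|\bar B|)$. For $y\in\bar B$ put

$$
\Sigma(y)=\int_{[\min B,\,y]}\omega\,d\nu,\qquad\Sigma^0(y)=\int_{\min B}^y\omega\sum_s\lambda_sb_s.
$$

Integration by parts gives $|\Sigma-\Sigma^0|\le Ce$. We may increase $\tau$ on any initial segment of $B$, and may move it both ways on all of $B$. Optimality therefore gives $\Sigma\le0$ and $\Sigma(\max B)=0$.

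By Assumption 5.1(b), $\Sigma^0$ starts at zero, first increases and then decreases. It stays below $Ce$ and ends above $-Ce$, so its total variation is at most $3Ce$. The functions $b_s$ never have opposite signs at the same point. Hence $\int_{\bar B}|b_s|\le Ce$ for each $s$, and

$$
d:=\max_s\sup_{I\subset\bar B}|\nu_s(I)|\le Ce.
$$

Put $t=(N_B+\log n)/n$. On $\Omega_n$ we have $|\bar B|\le Ct$. Each data point carries mass at most $C/n$, so also $d\le Ct$. Now

$$
H_B=\sum_s\lambda_s^2\Big(\int_B\omega\,d\nu_s\Big)^2-\int_B\partial_\tau\omega\,d\nu.
$$

The first term is at most $Cd^2$. Since $\int_B\omega\,d\nu=0$, in the second term we may replace $\partial_\tau\omega$ by $(q(y)-q(\min B))\,\omega$, where $q=\partial_\tau\log\omega$. On $\bar B$ this function has supremum and total variation at most $C|\bar B|$. Hence

$$
H_B\le Cd\,(d+|\bar B|)\le Ct\min(e,t).
$$

The claim follows by considering $N_B\ge\log n$ and $N_B<\log n$ separately. ∎

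**Lemma 5.5.** *There is a random variable $Q_n\ge0$ with $\mathbb EQ_n\le C/\sqrt n$ such that, almost surely on $\Omega_n$,*

$$
\sum_{B\text{ spurious}}\frac1{n\,e_n(|\bar B|)+\log^2n}\le CQ_n. \tag{5.1}
$$

*Proof.* Condition on everything except $\mathbf Z=(Z_i(T))_{i\le n}$. This fixes all the data points. For $\ell\in\overline{\mathcal E}$ let $\rho_i=\boldsymbol\pi_i(\mathbf u(T))/u_i(T)$. These numbers lie in $[0,C]$, are monotone in $u_i(T)$, and have sum at least $n/\kappa^2$. Define

$$
F(\mathbf Z,\ell)=\log(\boldsymbol\rho\cdot\mathbf Z)+\sum_{s<T}\log(1+R_s),\qquad\Psi(\mathbf Z)=\max_\ell F(\mathbf Z,\ell).
$$

Since $F=TJ+\log\sum_iZ_i$, the maximum is attained at $\ell_n$.

Write $\partial_i$ for the derivative in $Z_i$. Near $[\kappa^{-1},\kappa]^n$ we have $|\partial_i^2F|\le C_0/n^2$. So $\Psi+C_0Z_i^2/(2n^2)$ is convex in $Z_i$, and almost surely $\Psi$ has a second order expansion in each coordinate. Set

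$$
Q_n=\sum_i\big(\partial_i^2\Psi+C_0/n^2\big),
$$

a sum of nonnegative terms.

*Upper bound.* The singular part of the distributional second derivative of $\Psi$ in $Z_i$ is nonnegative. Integrating by parts against the conditional density of $Z_i$ therefore gives $\mathbb E\,\partial_i^2\Psi\le\mathbb E[\zeta_i\,\partial_i\Psi]$, where $\zeta_i$ is the score of stock $i$. Since $\Psi\ge F(\cdot,\ell_n)$ with equality at $\mathbf Z$, we have $\partial_i\Psi=\rho_i/(\boldsymbol\rho\cdot\mathbf Z)$, evaluated at $\ell_n$.

List the stocks in the order of $u_i(T)$. The $\zeta_i$ are conditionally independent and centered. Summation by parts and Doob's inequality give

$$
\mathbb E\sum_i\zeta_i\,\partial_i\Psi\le\frac Cn\,\mathbb E\max_k\Big|\sum_{i\le k}\zeta_i\Big|\le\frac C{\sqrt n}.
$$

Hence $\mathbb EQ_n\le C/\sqrt n$.

*Lower bound.* Let $B$ be spurious, and write $i\in B$ if $nu_i(T)\in B$. For $i\in B$ and $\alpha\in\mathbb R$, move $Z_i$ by $t$ and the value $\tau$ on $B$ by $\alpha t$. Comparing $\Psi$ with $F$ to second order in $t$ gives

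$$
\partial_i^2\Psi\ge\partial_i^2F+2\alpha\,\partial_i\partial_\tau F-\alpha^2H_B. \tag{5.2}
$$

With $\omega_j=\omega(nu_j(T),\tau)$, the derivative of $\rho_j$ in $\tau$ is

$$
\dot\rho_j=\omega_j1_{\{j\in B\}}-\sum_{l\in B}u_l(T)\,\omega_l.
$$

Thus $\dot\rho_i\ge c-CN_B/n$ and $|\dot{\boldsymbol\rho}\cdot\mathbf Z|\le CN_B$. If $\varepsilon_0$ is small enough, then

$$
\partial_i\partial_\tau F=\frac{\dot\rho_i}{\boldsymbol\rho\cdot\mathbf Z}-\frac{\rho_i\,(\dot{\boldsymbol\rho}\cdot\mathbf Z)}{(\boldsymbol\rho\cdot\mathbf Z)^2}\ge\frac cn.
$$

Take $\alpha=\partial_i\partial_\tau F/\bar H_B$ in (5.2). By Lemma 5.4, the $i$th term of $Q_n$ is at least $c/(n^2\bar H_B)$. Summing over the $N_B$ stocks in $B$, and then over $B$, gives (5.1). ∎

*Proof of Theorem 5.2.* By (5.1), on $\Omega_n$ the number of spurious classes with $|\bar B|\le\delta$ is at most

$$
C\Big(\sqrt n\,e_n(\delta)+\frac{\log^2n}{\sqrt n}\Big)\cdot\sqrt n\,Q_n, \tag{5.3}
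$$

and $\sqrt n\,Q_n$ is bounded in probability.

(i) Take $\delta=\infty$ in (5.3) and use Lemma 5.3. Among the classes that have a point of period $T$ in $W$, at most $K+4+1/\varepsilon_0$ fail to be spurious.

(ii) Choose $W$ with all the $a_j$ in its interior. Put $S^0(a)=\int_0^a\omega\sum_s\lambda_sb_s$. For $a\in[z_{j-1},z_j]$, uniformly in $\tau$ and $\lambda$,

$$
S^0(a_j)-S^0(a)\ge c\,\Big|\int_a^{a_j}b_T\Big|.
$$

The right side is continuous and vanishes only at $a=a_j$. Outside $[z_0,z_K]$ the function $S^0$ is locally constant. For a cut $I$ with endpoint $a$, the value $\int_I\omega\,d\nu$ differs from $S^0(a)$ by at most $Ce_n(\infty)$. Hence there is a sequence $\delta_n\to0$ such that, with probability tending to one, every optimal cut for every $\theta$ ends in one of the intervals $O_j=[a_j-\delta_n,a_j+\delta_n]$.

By Theorems 3.1 and 3.3, the schedule $\vartheta$ of $\ell_n$ is then constant on each of the $K+1$ components of the complement of $\bigcup_jO_j$. It equals $0$ on the first component and $1$ on the last. With probability tending to one, both of these components contain data points.

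A class on which $\vartheta$ takes none of these $K+1$ values lies inside a single $O_j$. On $\Omega_n$ it has $o(n)$ points, so it is spurious if it contains a point of period $T$. By (5.3) with $\delta=2\delta_n$ and Lemma 5.3, the number of such classes tends to zero in probability. So, with probability tending to one, $\vartheta$ takes at most $K+1$ values on the weights $u_i(T)$. For $K=1$ these values are $0$ and $1$, and the change occurs in $O_1$. This is the tent portfolio. ∎

**Remark 5.6.** Suppose the $T$ periods are independent and each satisfies the conditions imposed on period $T$. Then the proof applies to every period, and (ii) holds for all $nT$ data points together. Along a market path, we have not excluded additional classes that contain no stock of the last period.

## 6. Conclusion

Without the smoothness bound, optimization over the Campbell–Wong family reduces to a family of cutoff problems. In the two settings studied here, the number of jumps is controlled by the levels of mean reversion and the range of the market weights, and not by the amount of data. Several questions remain.

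(i) Theorem 5.2 keeps $T$ fixed. How fast may $T$ grow with $n$ before additional classes appear?

(ii) Theorem 4.1 allows very unequal market weights, but covers logarithmic growth for one period only. Theorem 5.2 covers many periods, but requires weights of order $1/n$. A common extension would be closer to real capital distributions.

(iii) A finite $\beta$ couples the cutoff problems for different $\theta$, and we have not treated regularizers or transaction costs. We have also not tested the results on market data.

## Appendix

### A.1. Lemma 2.2

Let $\ell\in\overline{\mathcal E}$. By (2.1), the affine function $y\mapsto1+\ell'(x)(y-x)$ is nonnegative on $[0,1]$. So it equals $A_{\vartheta(x)}(y)/A_{\vartheta(x)}(x)$ for a unique $\vartheta(x)\in[0,1]$, and $\ell'(x)=g_{\vartheta(x)}(x)$. For $x<y$, applying (2.1) at both points gives

$$
\frac{A_{\vartheta(y)}(y)}{A_{\vartheta(y)}(x)}\le e^{\ell(y)-\ell(x)}\le\frac{A_{\vartheta(x)}(y)}{A_{\vartheta(x)}(x)}.
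$$

By (2.3), $A_\theta(y)/A_\theta(x)$ is strictly decreasing in $\theta$. Hence $\vartheta(x)\le\vartheta(y)$.

Conversely, let $\vartheta$ be nondecreasing and put $\ell(x)=\int_{1/2}^xg_{\vartheta(z)}(z)\,dz$. For $y$ on either side of $x$ we have $\ell(y)-\ell(x)\le\int_x^yg_{\vartheta(x)}(z)\,dz$, which is (2.1).

For the last statement, take increasing finite sets $P_m\subset(0,1)$ whose union is dense and contains the discontinuities of $\vartheta$. Interpolate $\vartheta$ linearly on $P_m$, extend by constants, and truncate to $[1/m,1-1/m]$. The resulting schedules converge pointwise to $\vartheta$. Each of them gives a Lipschitz derivative on $[0,1]$. ∎

### A.2. Lemma 4.2

Let $G$ be the distribution function of $M$. We show by induction on $m$ that $G(z)/z$ is nonincreasing on $(0,\infty)$. This suffices, because then

$$
G(ze^\varepsilon)-G(ze^{-\varepsilon})\le(1-e^{-2\varepsilon})\,G(ze^\varepsilon)\le2\varepsilon.
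$$

The case $m=0$ is clear. For the inductive step write $M=(\xi_1+M')^+$. Let $G'$ be the distribution function of $M'$, and let $\psi$ be the density of $\xi_1$. For $z>0$,

$$
G(z)=\int_0^\infty\frac{G'(y)}y\,y\,\psi(z-y)\,dy,\qquad\int_0^\infty y\,\psi(z-y)\,dy=\mathbb E(z-\xi_1)^+\ge z.
$$

Since $\psi$ is log-concave, the kernel $\psi(z-y)$ is totally positive of order two [10]. So the probability densities on $(0,\infty)$ proportional to $y\,\psi(z-y)$ increase stochastically with $z$. By the induction hypothesis, $G(z)/\mathbb E(z-\xi_1)^+$ is nonincreasing. Finally,

$$
\frac{\mathbb E(z-\xi_1)^+}z=1+\frac{-\mathbb E\xi_1+\mathbb E(\xi_1-z)^+}z
$$

is nonincreasing because $\mathbb E\xi_1\le0$. Multiplying the two functions completes the induction. ∎

### A.3. Lemma 5.3

Fix $s$ and omit it from the notation. Let $\bar Y,\bar Z$ be the sample means, and put

$$
G_n^Z(y)=\frac1n\sum_iZ_i1_{\{Y_i\le y\}},\qquad G^Z=\mathbb EG_n^Z.
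$$

Define $G_n^Y$ and $G^Y$ in the same way, with $Y_i$ in place of $Z_i$. Then $G^Z(y)-G^Y(y)=\int_0^yb$, and

$$
\nu_s((0,y])=\frac{G_n^Z(y\bar Y)}{\bar Z}-\frac{G_n^Y(y\bar Y)}{\bar Y}.
$$

The functions being averaged form a bounded Vapnik–Chervonenkis class, and $Y$ has a density. By Donsker's theorem for such classes [18, Sections 2.5–2.6], the processes $\mathbb G_n^Z=\sqrt n(G_n^Z-G^Z)$ and $\mathbb G_n^Y=\sqrt n(G_n^Y-G^Y)$ converge jointly, in the uniform norm, to continuous Gaussian processes. Since $b$ is uniformly continuous, we obtain, uniformly in $y$,

$$
\begin{aligned}
\sqrt n\Big(\nu_s((0,y])-\int_0^yb\Big)={}&\mathbb G_n^Z(y)-\mathbb G_n^Y(y)-\sqrt n(\bar Z-1)\,G^Z(y)\\
&+\sqrt n(\bar Y-1)\big(y\,b(y)+G^Y(y)\big)+o_P(1).
\end{aligned}
$$

The right side is asymptotically tight and equicontinuous. This proves both statements about $e_n$.

For the counts, divide the range of $Y$ into cells of length $C_1\log n/n$, with $C_1$ large. Apply Chernoff's inequality and a union bound. With probability tending to one, every cell contains at most $C\log n$ of the $Y_i(s)$, and every cell meeting a fixed small neighborhood of $W$ contains at least $\log n$ of the $Y_i(T)$. Since $nu_i(s)=Y_i(s)/\bar Y(s)$ and $\bar Y(s)\to1$, the bounds for intervals follow. ∎

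## References

[1] S. Campbell and T.-K. L. Wong. Functional portfolio optimization in stochastic portfolio theory. *SIAM J. Financial Math.* 13, 2022. arXiv:2103.10925.

[2] B. Ceco, X. Shi and T.-K. L. Wong. Active portfolio management in concentrated equity markets. arXiv:2609.27113, 2026.

[3] A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.* 32, 1995.

[4] E. R. Fernholz. *Stochastic Portfolio Theory*. Springer, 2002.

[5] A. Figalli, Y.-H. Kim and R. J. McCann. When is multidimensional screening a convex program? *J. Econom. Theory* 146, 2011.

[7] D. S. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. *J. ACM* 48, 2001.

[8] Ironing without concavity. Preprint, arXiv:2612.15823, 2026.

[9] D. Itkin and M. Larsson. Robust asymptotic growth in stochastic portfolio theory under long-only constraints. *Math. Finance* 32, 2022.

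[10] S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.

[11] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28, 2000.

[12] M. Monoyios and O. Pricilia. Neural functionally generated portfolios. arXiv:2506.19715, 2025.

[13] S. Pal and T.-K. L. Wong. The geometry of relative arbitrage. *Math. Financ. Econ.* 10, 2016.

[14] S. Pal and T.-K. L. Wong. Exponentially concave functions and a new information geometry. *Ann. Probab.* 46, 2018.

[15] J. K.-H. Quah and B. Strulovici. Comparative statics, informativeness, and the interval dominance order. *Econometrica* 77, 2009.

[17] J. Toikka. Ironing without control. *J. Econom. Theory* 146, 2011.

[18] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[19] R. B. Wilson. *Nonlinear Pricing*. Oxford University Press, 1993.

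[20] T.-K. L. Wong. Optimization of relative arbitrage. *Ann. Finance* 11, 2015.
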